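\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\title[Linear-size neural network approximation]{Linear-Size Neural Network Approximation of Continuous Functions without Weight Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maiti, Michelle and Yang showed that a composition of networks with the elementary universal activation function (EUAF) and at most $10889d+10887$ nonzero parameters approximates every function in $C([a,b]^d)$ with arbitrary accuracy. In that count, a subnetwork is charged once however often it is evaluated, and the number of neurons evaluated is still of order $d^2$. We prove that $\OO(d)$ neurons and $\OO(d)$ parameters suffice when nothing is shared and every neuron is evaluated once. Both orders are optimal. The network has skip connections and depth $\OO(\log\log d)$; without skip connections, width $\OO(d)$ suffices at the same depth. If repeated evaluations are charged once, then $5440$ parameters suffice in every dimension, with only $\OO(d)$ evaluations. The proof replaces the $d$-variate Kolmogorov superposition by a recursion on expander graphs, each step of which removes a fixed fraction of the variables at linear cost.
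\end{abstract}

\maketitle

\section{Introduction}

Classical universal approximation theorems, such as \cite{C89}, allow the network to grow as the target error decreases. Maiorov and Pinkus \cite{MP99} found that a special activation function makes this growth unnecessary: a single architecture, depending only on $d$, is dense in $C([a,b]^d)$. This is called the super approximation property. It was later obtained with computable activation functions \cite{GI18} and with elementary ones \cite{Y21,SYZ22}. In particular, Shen, Yang and Zhang \cite{SYZ22} introduced the elementary universal activation function (EUAF), which is Lipschitz continuous, and proved that width $36d(2d+1)$ and depth $11$ suffice. They also recorded the problem of achieving density with $\OO(d)$ neurons and a simple activation function \cite[Section 1.1]{SYZ22}.

Linear size is known if one gives up either the continuity of the activation function or the uniform norm. Yarotsky \cite{Y21} obtained it using the floor function, and Cheng, Wang and Wang \cite{CWW26} attained the exact minimum of $d+1$ neurons, for $d\ge2$, with a piecewise constant activation function. For approximation in $L^p$ with $p<\infty$, networks of linear size with continuous activation functions are given in \cite{CWW26,LSYZ26}. These constructions compute the index of the grid cell containing the input. A continuous network must get this index wrong near the walls between cells, and the uniform norm does not allow the walls to be ignored. The usual remedy, which underlies the Kolmogorov Superposition Theorem (KST) \cite{K57}, is to use more than $d$ shifted grids, each at the cost of $d$ univariate functions. Accordingly, the constructions with continuous activation functions in \cite{MP99,GI18,Y21,SYZ22} all have order $d^2$ neurons when every neuron is counted; see \cite[Table 1]{CWW26}.

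The starting point of this paper is the work of Maiti, Michelle and Yang \cite{MMY24}. Using a form of KST with one outer function and $2d+1$ inner functions, they obtained the super approximation property for a composition of EUAF networks with at most $10889d+10887$ nonzero parameters. Each inner network is counted once but evaluated $d$ times, so the computation still has quadratic size. This leaves the question of whether the computation itself can have linear size.

We answer this question affirmatively. Theorem~\ref{thm:main} gives an EUAF network with skip connections that has the super approximation property with $\OO(d)$ neurons and $\OO(d)$ parameters in total. To our knowledge, this was not previously known for any continuous activation function. The construction has two further consequences. First, a standard layered EUAF network needs only width $\OO(d)$ and depth $\OO(\log\log d)$, or width $\OO(d^{1+\eta})$ and a depth depending only on $\eta>0$ (Theorem~\ref{thm:standard}). Second, under the counting convention of \cite{MMY24}, the bound $10889d+10887$ can be replaced by $5440$ (Theorem~\ref{thm:shared}). Table~\ref{tab} compares these results. The constants hidden in our $\OO$-notation are absolute but very large, and we give no bound on the magnitudes of the parameters.

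\begin{table}[htbp]
\centering\small
\begin{tabular}{llll}
\hline
Result & Neurons evaluated & Nonzero parameters & Type of network\\
\hline
\cite{SYZ22} & $\OO(d^2)$ & $\OO(d^2)$ & standard\\
\cite{MMY24} & $\OO(d^2)$ & $10889d+10887$ & repeated blocks, counted once\\
Theorem~\ref{thm:main} & $\OO(d)$ & $\OO(d)$ & skip connections, no sharing\\
Theorem~\ref{thm:standard} & $\OO(d\log\log d)$ & $\OO(d\log\log d)$ & standard\\
Theorem~\ref{thm:shared} & $\OO(d)$ & $5440$ & repeated blocks, counted once\\
\hline
\end{tabular}
\medskip
\caption{EUAF networks of fixed size that are dense in $C([a,b]^d)$.}
\label{tab}
\end{table}

The new ingredient is a compression lemma (Lemma~\ref{lem:compress}). It provides a map $F$ from $n$ variables to at most $0.995n$ variables, each output depending on a bounded number of inputs. For dimensional reasons, $F$ can have large fibers. We shape the fibers so that, for most $i$, the single coordinate $x_i$ together with $F(\bx)$ determines $\bx$ to any prescribed accuracy. Applying the lemma recursively gives a geometric series of costs.

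Several other ideas in the proof are borrowed. Maps into trees and shifted grids go back to Kolmogorov and Arnold \cite{K56,A57,K57}. The shape of the recursion is that of linear-size superconcentrators \cite{P77} and of Spielman's codes \cite{S96}. The pruning of unreliable indices is adapted from almost-everywhere agreement in faulty networks \cite{DPPU88,U94}, and our linear checks are expander codes \cite{T81,SS96}.

Section~\ref{sec:prelim} fixes the notation and collects the known tools that we need. Section~\ref{sec:main} contains the construction, its two consequences, and a matching lower bound.

\section{Preliminaries}\label{sec:prelim}

We write $[n]:=\{1,\dots,n\}$, identify $\R^2$ with $\C$, and put $\|\bx\|:=\max_i|x_i|$ for $\bx$ in $\R^n$ or $\C^n$.

An \emph{architecture} is a finite directed acyclic graph with $d$ input nodes, which have no incoming edges, and one output node, which has no outgoing edges. The remaining nodes are \emph{neurons}. A $\sigma$ network on this architecture assigns a weight to each edge and a bias to each non-input node. Every non-input node forms the weighted sum of the values of its predecessors and adds its bias, and every neuron then applies $\sigma$. The \emph{size} is the total number of weights and biases, so it also bounds the number of neurons. The \emph{depth} is the largest number of neurons on a directed path. A network is \emph{standard} if it has the form
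\[
\phi=\LL_L\circ\sigma\circ\LL_{L-1}\circ\cdots\circ\sigma\circ\LL_0
\]
with affine maps $\LL_i$, that is, if it has no skip connections. Its \emph{width} is the largest number of neurons in a layer.

An EUAF network is a $\sigma$ network with
\begin{equation}\label{EUAF}
\sigma(x):=\begin{cases}
\left|x-2\lfloor\tfrac{x+1}{2}\rfloor\right|,&x\ge0,\\
\frac{x}{|x|+1},&x<0.
\end{cases}
\end{equation}
This function is continuous and equals the identity on $[0,1]$. Hence a single neuron can store a bounded real number:
\begin{equation}\label{store}
t=2M\sigma\Big(\frac{t+M}{2M}\Big)-M\qquad\text{for }|t|\le M.
\end{equation}

We quote two theorems. The first will be applied to the small pieces of our construction.

\begin{theorem}[{\cite[Theorems 1 and 6]{SYZ22}}]\label{thm:SYZ}
Every function in $C([a,b]^p)$ can be uniformly approximated, with arbitrary accuracy, by standard EUAF networks of width $36p(2p+1)$ and depth $11$. For $p=1$, width $36$ and depth $5$ suffice.
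\end{theorem}

The first network has size $\OO(p^4)$ even when fully connected. The second has size at most $72+4(36^2+36)+37=5437$.

\begin{theorem}[{\cite{F08}; see also \cite[Theorem 1.3]{A21}}]\label{thm:expander}
For every even $D\ge4$ and every sufficiently large $n$, there is a simple $D$-regular graph on $[n]$ whose nontrivial adjacency eigenvalues have absolute value at most $2\sqrt D$.
\end{theorem}

Let $\Gamma(v)$ be the set of neighbors of $v$ in such a graph. For $S\subseteq[n]$, applying the eigenvalue bound to the vector $\mathbf 1_S-(|S|/n)\mathbf 1$ gives
\begin{equation}\label{variance}
\sum_{v=1}^n\Big(\frac{|\Gamma(v)\cap S|}{D}-\frac{|S|}{n}\Big)^2\le\frac{4|S|}{D}.
\end{equation}
In particular, for $0<\theta\le1$,
\begin{equation}\label{sample}
\#\{v:|\Gamma(v)\cap S|\ge\theta D\}\le\frac{16|S|}{\theta^2D}
\qquad\text{whenever }|S|\le\frac{\theta n}{2}.
\end{equation}

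The next three lemmas are standard, and we prove them in the forms needed. The first is an expander code \cite{T81,SS96} with real coefficients.

\begin{lemma}\label{lem:code}
There are absolute constants $D_0\in\N$ and $\beta\in(0,1)$ such that, for all sufficiently large $n$, there is a real matrix $H$ with $n$ columns, at most $n/400$ rows, and at most $D_0$ nonzero entries in each row, for which every nonzero $\by\in\C^n$ with $H\by=0$ has more than $\beta n$ nonzero coordinates.
\end{lemma}

\begin{proof}
Put $\theta:=1/1600$, $D_0:=32/\theta^2$ and $N:=\lceil2n/D_0\rceil$. Take a $D_0$-regular graph on $N$ vertices from Theorem~\ref{thm:expander}, select $n$ of its edges, and number them $1,\dots,n$. For each vertex $v$ and each integer $0\le p<\theta D_0$, include the row $\by\mapsto\sum_j j^py_j$, where $j$ runs over the selected edges at $v$. For large $n$ there are $\theta D_0N\le4\theta n=n/400$ rows.

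Suppose that $H\by=0$ and $\by\ne0$, and let $S$ be the set of endpoints of the edges in the support of $\by$. Vandermonde matrices are invertible, so every $v\in S$ meets more than $\theta D_0$ of these edges and has that many neighbors in $S$. Since $16/(\theta^2D_0)<1$, \eqref{sample} forces $|S|>\theta N/2\ge\theta n/D_0$. The support has at least $|S|/2$ elements, so we may take $\beta:=\theta/(2D_0)$.
\end{proof}

The second lemma is Kolmogorov's shifted grid construction \cite{K57}. From now on, $w:=400$.

\begin{lemma}\label{lem:labels}
Let $Y\subseteq\C^m$ be compact and let $\tau>0$. There are continuous maps $\kappa_1,\dots,\kappa_m:Y\to\R^w$ and closed sets $G_1,\dots,G_m\subseteq Y$ such that every point of $Y$ lies outside at most $m/100$ of the $G_i$, and
\[
\by,\by'\in G_i,\quad\|\kappa_i(\by)-\kappa_i(\by')\|<1\quad\Longrightarrow\quad\|\by-\by'\|<\tau.
\]
\end{lemma}

\begin{proof}
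For $p\in[wm]$, let $K_p$ consist of the points of $Y$ none of whose $2m$ real coordinates lies in
\[
\frac{\tau}{2}\Big(\Z+\Big(\frac{p-1}{wm},\frac{p}{wm}\Big)\Big).
\]
These open subsets of $\R$ are disjoint, so each point of $Y$ lies outside at most $2m$ of the $K_p$. Each $K_p$ is a finite disjoint union of compact pieces of diameter less than $\tau$. By the Tietze extension theorem, there is a continuous $\lambda_p:Y\to\R$ that is constant on each piece and takes distinct integer values on distinct pieces.

Split $[wm]$ into $m$ groups of size $w$. Let $\kappa_i$ list the functions $\lambda_p$ of the $i$th group, and let $G_i$ consist of the points that lie in $K_p$ for more than half of the $p$ in that group. A point lies outside at most $2m/(w/2)=m/100$ of the $G_i$. Two points of $G_i$ lie in a common $K_p$ of the $i$th group. If their values under $\lambda_p$ differ by less than $1$, they lie in the same piece.
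\end{proof}

\begin{lemma}\label{lem:factor}
Let $\Omega$ be a compact metric space, and let $\xi:\Omega\to\R^p$ and $f:\Omega\to\R^w$ be continuous. If $\|f(\bx)-f(\by)\|<\epsilon$ whenever $\xi(\bx)=\xi(\by)$, then there is a continuous $g:\R^p\to\R^w$ with $\|g(\xi(\bx))-f(\bx)\|\le\epsilon$ for all $\bx\in\Omega$.
\end{lemma}

\begin{proof}
We may assume that $\Omega\neq\emptyset$. By compactness, there is $\tau>0$ such that $\|\xi(\bx)-\xi(\by)\|<\tau$ implies $\|f(\bx)-f(\by)\|<\epsilon$. Cover $\xi(\Omega)$ by finitely many open balls of radius $\tau$ with centers $\xi(\bx_s)$, and let $(\omega_s)$ be a subordinate partition of unity on $\xi(\Omega)$. Any continuous extension of $\sum_s\omega_sf(\bx_s)$ to $\R^p$ has the required property.
\end{proof}

Finally, we fix the constants. Let $\rho:=199/200$, and let $D$ be an even integer with
\[
D\ge\max\{1600,\ 400/\beta,\ D_0\}.
\]
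Choose $n_*\ge1000$ so that Theorem~\ref{thm:expander}, with this $D$, and Lemma~\ref{lem:code} apply to every $n\ge n_*$. For each such $n$, fix one graph and one matrix $H$. The value of $n$ to which $\Gamma$ and $H$ refer will be clear from the context.

\section{Main results}\label{sec:main}

Our main result is that the super approximation property holds at linear size when every weight and every bias is counted.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $d\in\N$, there is an architecture of size at most $Cd$ and depth at most $C\log\log(d+2)$ with the following property. For every $f\in C([a,b]^d)$ and every $\epsilon>0$, some EUAF network $\phi$ on this architecture satisfies
\[
|f(\bx)-\phi(\bx)|<\epsilon\qquad\text{for all }\bx\in[a,b]^d.
\]
\end{theorem}

The proof is a recursion on the number of variables, and it requires variables that range over sets slightly more general than intervals. A \emph{polygonal set} is a nonempty finite union of closed line segments in $\C$, with single points allowed as segments.

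We prepare the proof with three lemmas. The first attaches one new variable $F_e$ to each of several groups of old variables. At each of $R$ scales, either $F_e$ locates the whole group, or one member of the group is near a special value that locates the whole group.

\begin{lemma}\label{lem:walls}
Let $X=X_1\times\dots\times X_n$ be a product of polygonal sets, let $(\Gamma(e))_{e\in E}$ be a finite family of nonempty subsets of $[n]$, and let $R\in\N$ and $\delta_0>0$. Write $X^e:=\prod_{i\in\Gamma(e)}X_i$ and $\bx^e:=(x_i)_{i\in\Gamma(e)}$. There are numbers $\delta_0>\delta_1>\dots>\delta_R>0$, polygonal sets $Y_e$, continuous maps $F_e:X^e\to Y_e$, and closed covers
\[
X^e=W_{r,e,0}\cup\bigcup_{i\in\Gamma(e)}W_{r,e,i}\qquad(r\in[R],\ e\in E)
\]
such that the following hold for all $\bx,\by\in X$, $r\in[R]$ and $e,e'\in E$.
\begin{enumerate}
\item[(a)] If $\bx^e\in W_{r,e,0}$ and $F_e(\bx^e)=F_e(\by^e)$, then $\|\bx^e-\by^e\|<\delta_{r-1}$.
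\item[(b)] If $i\in\Gamma(e)\cap\Gamma(e')$, $\bx^e\in W_{r,e,i}$, $\by^{e'}\in W_{r,e',i}$ and $|x_i-y_i|<\delta_r$, then $e=e'$ and $\|\bx^e-\by^e\|<\delta_{r-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $F_e=0$ and $Y_e=\{0\}$, and treat the scales $r=1,\dots,R$ in turn. Suppose that (a) and (b) hold at all scales before $r$. Property (b) does not involve $F_e$. Property (a) at these scales says that $F_e(\bu)\ne F_e(\bu')$ on a certain compact set of pairs $(\bu,\bu')$. Hence there is $\tau>0$ such that both properties persist at these scales if each $F_e$ is changed by at most $\tau$ in the uniform norm. Below, balls, interiors and closures are taken relative to $X^e$.

\emph{Choice of balls.} For $\bu\in X^e$, choose an open disc $O(\bu)\subseteq\C$ with center $F_e(\bu)$ and radius less than $\tau/2$ that meets only those segments of $Y_e$ which contain $F_e(\bu)$. Then $O(\bu)\cap Y_e$ is star-shaped about $F_e(\bu)$. Choose $0<s(\bu)<\delta_{r-1}/8$ so that $F_e$ maps the ball of radius $2s(\bu)$ about $\bu$ into $O(\bu)$. Finitely many open balls, with centers $\bu_t$ and radii $s(\bu_t)$, cover $X^e$. Here $t$ runs over a finite ordered set $\mathcal T_e$, and we take these index sets to be disjoint for different $e$.

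For all $e$ and all $t\in\mathcal T_e$, one after another, choose $s_t\in(s(\bu_t),2s(\bu_t))$ so that, for each fixed $i$, the sets
\[
Z_{t,i}:=\{z\in X_i:|z-u_{t,i}|=s_t\}\qquad(e\in E\text{ with }i\in\Gamma(e),\ t\in\mathcal T_e)
\]
are pairwise disjoint. This is possible because a circle meets a segment in at most two points, so these sets are finite and only finitely many radii are excluded at each step. Then choose $0<\delta_r<\delta_{r-1}/8$ so that, for each $i$, distinct points of $\bigcup_tZ_{t,i}$ are more than $3\delta_r$ apart.

\emph{The covers.} For $i\in\Gamma(e)$, put
\[
W_{r,e,i}:=\bigcup_{t\in\mathcal T_e}\ \bigcup_{z\in Z_{t,i}}\{\bu\in X^e:\|\bu-\bu_t\|\le s_t+\delta_r,\ |u_i-z|\le\delta_r\},
\]
and let $W_{r,e,0}$ be the closure of $X^e\setminus\bigcup_{i\in\Gamma(e)}W_{r,e,i}$. Under the hypotheses of (b), let $(t,z)$ and $(t',z')$ witness the two memberships. Then $|z-z'|<3\delta_r$, so $z=z'$, and therefore $t=t'$ and $e=e'$. Moreover, $\|\bx^e-\by^e\|\le2s_t+2\delta_r<\delta_{r-1}$. This proves (b) at scale $r$.

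\emph{Modification of $F_e$.} Fix $e$, and let $t,t'$ range over $\mathcal T_e$. A point $\bu$ with $\|\bu-\bu_t\|=s_t$ has $u_i\in Z_{t,i}$ for some $i$. It is thus an interior point of $W_{r,e,i}$ and does not belong to $W_{r,e,0}$. It follows that $W_{r,e,0}$ is covered by the disjoint open sets
\[
C_t:=\{\bu\in X^e:\|\bu-\bu_t\|<s_t,\ \|\bu-\bu_{t'}\|>s_{t'}\text{ for all }t'<t\}.
\]
Take a continuous $\chi:X^e\to[0,2]$ that equals $2$ on $W_{r,e,0}$ and vanishes outside $\bigcup_tC_t$. Put $p_t:=F_e(\bu_t)$, and choose $q_t\in O(\bu_t)\setminus Y_e$ so that $q_t\notin[p_{t'},q_{t'}]$ whenever $t\ne t'$. The points $q_t$ can be chosen successively, each avoiding finitely many lines. Let $\tilde F_e:=F_e$ outside $\bigcup_tC_t$, and for $\bu\in C_t$ define
\[
\tilde F_e(\bu):=\begin{cases}
(1-\chi(\bu))F_e(\bu)+\chi(\bu)p_t,&\chi(\bu)\le1,\\
(2-\chi(\bu))p_t+(\chi(\bu)-1)q_t,&\chi(\bu)\ge1.
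\end{cases}
\]
This map is continuous on each $C_t$, and $|\tilde F_e-F_e|\le\tau\min\{\chi,1\}$. Hence it is continuous on $X^e$ and retains (a) at the earlier scales. By star-shapedness, the first formula takes values in $Y_e$. Thus $\tilde F_e$ maps into the polygonal set $\tilde Y_e:=Y_e\cup\bigcup_t[p_t,q_t]$.

If $\bu\in W_{r,e,0}\cap C_t$, then $\tilde F_e(\bu)=q_t$. By the choice of $q_t$, this value is not taken outside $C_t$, and $C_t$ has diameter at most $2s_t<\delta_{r-1}$. Replacing $F_e,Y_e$ by $\tilde F_e,\tilde Y_e$ therefore gives (a) at scale $r$.
\end{proof}

Now take the groups to be neighborhoods in the expander. Property (b) lets the agreement of two points in one coordinate spread to a whole neighborhood, at the price of passing to a coarser scale. Additional scales require no additional variables, so this can be repeated until the agreement has spread through most of the graph.

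\begin{lemma}[Compression]\label{lem:compress}
Let $n\ge n_*$ and $m:=\lfloor\rho n\rfloor$. There are sets $I_1,\dots,I_m\subseteq[n]$, each with at most $D$ elements, with the following property. For every product $X$ of $n$ polygonal sets and every $\delta>0$, there are a product $Y$ of $m$ polygonal sets, a continuous map $F:X\to Y$ whose $j$th component depends only on the coordinates in $I_j$, and closed sets $U_1,\dots,U_n\subseteq X$ such that
\begin{enumerate}
\item[(i)] every point of $X$ lies outside at most $n/10$ of the $U_i$;
\item[(ii)] if $\bx,\by\in U_i$, $x_i=y_i$ and $F(\bx)=F(\by)$, then $\|\bx-\by\|<\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $k:=\lceil n/100\rceil$ and $E:=[n-k]$. Since $n\ge1000$, we have $9k\le n/10$. By Lemma~\ref{lem:code}, restriction to any set of at least $(1-\beta)n$ coordinates is injective on the kernel of $H$ in $\C^n$. Hence there is $K>0$, depending on $n$, such that
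\begin{equation}\label{stable}
\|\bu\|\le K\max_{j\in A}|u_j|\qquad\text{whenever }H\bu=0\text{ and }|A|\ge(1-\beta)n.
\end{equation}

\emph{The map $F$.} Apply Lemma~\ref{lem:walls} to the neighborhoods $\Gamma(e)$, $e\in E$, with $R:=3n$ and $\delta_0:=\delta/K$. The components of $F(\bx)$ are the values $F_e(\bx^e)$, $e\in E$, and the real and imaginary parts of the entries of $H\bx$. Their number is at most $n-k+n/200\le\rho n$, and we append zero components until there are $m$. Each component takes values in a polygonal set and depends on a set of at most $D$ coordinates determined by $n$ alone.

\emph{The sets $U_i$.} A \emph{pattern} $\pi$ is a choice of $\pi_r(e)\in\{0\}\cup\Gamma(e)$, for all $r\in[R]$ and $e\in E$, such that the closed set
\[
X_\pi:=\{\bx\in X:\bx^e\in W_{r,e,\pi_r(e)}\text{ for all }r,e\}
\]
is nonempty. These finitely many sets cover $X$. Fix a pattern and a scale $r$. By (b) with $\by=\bx$, every $j\in[n]$ has at most one preimage under $\pi_r$. Consequently, the sets
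\[
P_r:=\{e\in E:\pi_r(e)=0\},\qquad T_r:=[n]\setminus\pi_r(E)
\]
satisfy $|T_r|=k+|P_r|$.

We define a set $S_r\subseteq[n]$ of discarded indices. If $|P_r|\ge k$, let $S_r:=\emptyset$. Otherwise, start from $S=T_r$, which has fewer than $2k$ elements. As long as there is an index $j=\pi_r(e)\in[n]\setminus S$ with $|\Gamma(e)\cap S|\ge D/4$, add one such index to $S$. Let $S_r$ be the final set. If $|S|$ ever reached $3k\le n/8$, then more than $k$ distinct vertices $e$ would satisfy $|\Gamma(e)\cap S|\ge D/4$, whereas \eqref{sample} allows at most $768k/D<k$. So $|S_r|<3k$ in both cases.

Call $i$ \emph{reliable} for $\pi$ if $i\in S_r$ for fewer than $n$ of the $3n$ scales. At most $9k\le n/10$ indices are unreliable for $\pi$. Let $U_i$ be the union of the sets $X_\pi$ over the patterns for which $i$ is reliable. These sets are closed and satisfy (i).

\emph{Proof of \textup{(ii)}.} Let $\bx\in X_\pi$ and $\by\in X_{\pi'}$, where $i$ is reliable for both patterns, and suppose that $x_i=y_i$ and $F(\bx)=F(\by)$. Primes will indicate objects attached to $\pi'$. The sets
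\[
A_r:=\{j\in[n]:|x_j-y_j|<\delta_r\}
\]
satisfy $A_0\supseteq A_1\supseteq\dots\supseteq A_R\ni i$, so $A_r\ne A_{r-1}$ for fewer than $n$ scales. Since $R=3n$, there is a scale $r$ with
\[
i\notin S_r\cup S'_r\qquad\text{and}\qquad A_r=A_{r-1}=:A.
\]
We claim that
\begin{equation}\label{many}
\#\{e\in E:\Gamma(e)\subseteq A\}\ge k.
\end{equation}
By (a), $\Gamma(e)\subseteq A_{r-1}$ for every $e\in P_r\cup P'_r$. This proves \eqref{many} if $|P_r|\ge k$ or $|P'_r|\ge k$.

In the remaining case, $T_r\subseteq S_r$ and $T'_r\subseteq S'_r$. Consider the set $Q:=A\setminus(S_r\cup S'_r)$, which contains $i$. Each $j\in Q$ can be written as $j=\pi_r(e)=\pi'_r(e')$. Since $j\in A_r$, property (b) gives $e=e'$ and $\Gamma(e)\subseteq A_{r-1}=A$. Since $j$ was not discarded for either pattern, each of $S_r$ and $S'_r$ contains fewer than $D/4$ elements of $\Gamma(e)$. Thus $|\Gamma(e)\cap Q|>D/2$. Different $j\in Q$ give different $e$, so at least $|Q|$ vertices $e\in E$ satisfy both $\Gamma(e)\subseteq A$ and $|\Gamma(e)\cap Q|>D/2$. Because $Q\ne\emptyset$ and $64/D<1$, \eqref{sample} with $\theta=1/2$ forces $|Q|>n/4\ge k$. This proves \eqref{many}.

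Let $B:=[n]\setminus A$. By \eqref{many}, at least $k$ vertices have no neighbor in $B$, so \eqref{variance} gives $k(|B|/n)^2\le4|B|/D$. Hence $|B|\le400n/D\le\beta n$. Finally, $H(\bx-\by)=0$ and $A\subseteq A_0$, and \eqref{stable} yields $\|\bx-\by\|<K\delta_0=\delta$.
\end{proof}

To carry out the recursion, we first allow arbitrary continuous operations. A \emph{circuit} is a finite directed acyclic graph whose nodes carry values in $\R^w$, where we regard $\R\subseteq\C\subseteq\R^w$. Each non-input node applies a continuous map, called its \emph{gate}, to the values of its predecessors. Gates are defined on the whole of the relevant Euclidean space. By the Tietze extension theorem, it is enough to specify them on compact sets.

Given $n\in\N$, put $n_0:=n$ and $n_{l+1}:=\lfloor\rho n_l\rfloor$, and stop at the first index $\Lambda$ with $n_\Lambda<n_*$. The graph $\cG_n$ consists of rows
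\[
\cX_0,\ \cX_1,\ \dots,\ \cX_\Lambda,\ \cY_\Lambda,\ \dots,\ \cY_1,\ \cY_0,
\]
where the nodes of $\cX_l$, and those of $\cY_l$, are numbered by $[n_l]$. The row $\cX_0$ holds the inputs, and every node of $\cY_\Lambda$ reads all of $\cX_\Lambda$. For $l<\Lambda$, the remaining edges are given by the sets $I_j$ and $\Gamma(v)$ belonging to $n_l$:
\begin{itemize}
\item node $j$ of $\cX_{l+1}$ reads the nodes of $\cX_l$ with numbers in $I_j$;
\item node $v$ of $\cY_l$ reads the nodes of $\cX_l$ and of $\cY_{l+1}$ with numbers in $\Gamma(v)\cap[n_{l+1}]$.
\end{itemize}
If $n\ge n_*$, deleting $\cX_0$ and $\cY_0$ leaves a copy of $\cG_{n_1}$.

\begin{lemma}\label{lem:most}
Let $X$ be a product of $n$ polygonal sets, let $f_1,\dots,f_n:X\to\R^w$ be continuous, and let $\epsilon>0$. The gates of $\cG_n$ can be chosen so that, for each input $\bx\in X$, the values $\phi_v(\bx)$ in the row $\cY_0$ satisfy
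\[
\|\phi_v(\bx)-f_v(\bx)\|\le\epsilon
\]
for all but at most $n/100$ indices $v\in[n]$. The exceptional indices may depend on $\bx$.
\end{lemma}

\begin{proof}
We use induction on $n$. If $n<n_*$, each node of $\cY_0$ reads all of $\bx$ and can compute $f_v$ exactly.

Let $n\ge n_*$ and $m:=\lfloor\rho n\rfloor$. Choose $\delta>0$ so that $\|\bx-\by\|<\delta$ implies $\|f_v(\bx)-f_v(\by)\|<\epsilon$ for all $v$. Take $F:X\to Y$ and $U_1,\dots,U_n$ from Lemma~\ref{lem:compress}, and let the row $\cX_1$ compute $F$. The function $\|F(\bx)-F(\by)\|$ is positive on each of the compact sets $\{(\bx,\by)\in U_i\times U_i:x_i=y_i,\ \|\bx-\by\|\ge\delta\}$. Hence there is $\tau>0$ such that, for all $i$,
\begin{equation}\label{robust}
\bx,\by\in U_i,\quad x_i=y_i,\quad\|F(\bx)-F(\by)\|<\tau\quad\Longrightarrow\quad\|\bx-\by\|<\delta.
\end{equation}
Take $\kappa_i$ and $G_i$, $i\in[m]$, from Lemma~\ref{lem:labels} for this $Y$ and $\tau$. Apply the induction hypothesis to $Y$ and $\kappa_1,\dots,\kappa_m$, with accuracy $1/3$. This fixes the gates of the inner copy of $\cG_m$, and the row $\cY_1$ now holds values $\psi_i(F(\bx))$, $i\in[m]$.

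Define closed sets
\[
V_i:=\{\bx\in U_i:F(\bx)\in G_i,\ \|\psi_i(F(\bx))-\kappa_i(F(\bx))\|\le1/3\}\qquad(i\le m),
\]
and put $V_i:=\emptyset$ for $m<i\le n$. Each $\bx\in X$ lies outside at most
\[
\frac n{10}+\frac m{100}+\frac m{100}+(n-m)\le\frac n4
\]
of the $V_i$. Let $\Omega_v$ be the compact set of points that lie in $V_i$ for more than half of the $i\in\Gamma(v)$. By \eqref{sample} with $\theta=1/2$, each $\bx\in X$ lies outside at most $16n/D\le n/100$ of the $\Omega_v$.

Node $v$ of $\cY_0$ receives
\[
\xi_v(\bx):=\big(x_i,\psi_i(F(\bx))\big)_{i\in\Gamma(v)\cap[m]}.
\]
Suppose that $\bx,\by\in\Omega_v$ and $\xi_v(\bx)=\xi_v(\by)$. Two strict majorities intersect, so $\bx,\by\in V_i$ for some $i\in\Gamma(v)\cap[m]$. For this $i$, we have $x_i=y_i$ and $\|\kappa_i(F(\bx))-\kappa_i(F(\by))\|\le2/3$. Lemma~\ref{lem:labels} gives $\|F(\bx)-F(\by)\|<\tau$, and \eqref{robust} gives $\|\bx-\by\|<\delta$. Therefore $\|f_v(\bx)-f_v(\by)\|<\epsilon$. By Lemma~\ref{lem:factor}, there is a gate $g_v$ with $\|g_v\circ\xi_v-f_v\|\le\epsilon$ on $\Omega_v$. This completes the induction.
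\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the following more general statement. There are absolute constants $C_1>0$ and $q\in(0,1)$ such that, for all $d,J\in\N$, the approximation property holds for an architecture with
\begin{equation}\label{tradeoff}
\text{size}\le C_1d^{\,1+C_1q^J}\qquad\text{and}\qquad\text{depth}\le60J.
\end{equation}
For $d<n_*$ this follows from Theorem~\ref{thm:SYZ}, so let $d\ge n_*$.

\emph{Step 1: removing the exceptional indices.} Apply Lemma~\ref{lem:most} with $n=d$, $X=[a,b]^d$, all $f_v=f$, and accuracy $\epsilon/2$. Put $\cZ_0:=\cY_0$ and append rows $\cZ_1,\dots,\cZ_\Lambda$. Node $v\in[n_{l+1}]$ of $\cZ_{l+1}$ computes the median of the first components of the nodes of $\cZ_l$ with numbers in $\Gamma(v)\subseteq[n_l]$. A final output node computes the median of the row $\cZ_\Lambda$. Here the median of $p$ numbers is the $\lceil p/2\rceil$th smallest. It is continuous, and it lies in every interval that contains more than half of the numbers.

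Fix $\bx$, and call a node of these rows bad if its first component differs from $f(\bx)$ by more than $\epsilon/2$. The row $\cZ_0$ has at most $n_0/100$ bad nodes. If $\cZ_l$ has at most $n_l/100$ bad nodes, then by \eqref{sample} with $\theta=1/2$, the row $\cZ_{l+1}$ has at most $(64/D)(n_l/100)\le n_{l+1}/100$. Hence the output is within $\epsilon/2$ of $f(\bx)$. The graph of this circuit depends only on $d$, its rows of index $l$ have at most $\rho^ld$ nodes, and each node has at most $\Delta:=\max\{2D,n_*\}$ predecessors.

\emph{Step 2: merging rows.} Define $\mu>0$ by $\Delta^{8\mu}=\rho^{-1/2}$, and put $q:=1/(1+\mu)$ and $h:=\lceil\Lambda q^{J-1}\rceil$. Let
\[
l_0:=0,\qquad l_{j+1}:=\min\{\Lambda,\ l_j+h+\lceil\mu l_j\rceil\}.
\]
By induction, $l_j\ge\min\{\Lambda,h(1+\mu)^{j-1}\}$ for $j\ge1$. So the first index $J'$ with $l_{J'}=\Lambda$ satisfies $J'\le J$. For $j<J'$, the gap $h_j:=l_{j+1}-l_j$ satisfies $1\le h_j\le h+1+\mu l_j$.

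Retain only the output node and the rows with index in $\{l_0,\dots,l_{J'}\}$. Starting from a node of $\cX_{l_{j+1}}$ or $\cZ_{l_{j+1}}$, a backward path reaches a retained row in $h_j$ steps. Starting from a node of $\cY_{l_j}$, it either reaches $\cY_{l_{j+1}}$ in $h_j$ steps, or it passes from $\cY_{l_j+s}$ to $\cX_{l_j+s}$ for some $0\le s<h_j$ and reaches $\cX_{l_j}$ after $2s+1$ steps in all. (A path may also end earlier at a constant gate.) By composing gates, we can therefore write each node of these three rows as a continuous function of at most $\Delta^{2h_j}$ earlier retained nodes. The nodes of $\cY_\Lambda$ and the output node keep their predecessors. The resulting circuit computes the same function in $3J'+2\le5J$ successive stages.

\emph{Step 3: passing to an EUAF network.} Consider one real component of a retained gate, and a cube whose interior contains all the arguments that it receives as $\bx$ ranges over $[a,b]^d$. Replace this component by an approximation on that cube from Theorem~\ref{thm:SYZ}. Do this for all components of all gates; constant gates are absorbed into biases. By uniform continuity and induction over the stages, all node values converge uniformly to their original values as the individual errors tend to zero. We may therefore assume that the output changes by less than $\epsilon/2$.

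Store the affine output of each of these subnetworks in one additional neuron, using \eqref{store} with a sufficiently large $M$. The affine map that recovers the stored value is absorbed into the nodes that read it. We obtain an EUAF network $\phi$ with $|f-\phi|<\epsilon$ on $[a,b]^d$, on an architecture depending only on $d$ and $J$. Each stage has depth $12$, so the total depth is at most $60J$.

A gate with $p$ real arguments costs $\OO(p^4)$ weights and biases, since $w$ is a constant. The row $\cY_\Lambda$ and the output node cost $\OO(1)$. Up to an absolute factor, the remaining cost is at most
\[
\sum_{j<J'}\rho^{l_j}d\,\Delta^{8h_j}\le d\,\Delta^{8(h+1)}\sum_{j<J'}\rho^{l_j/2}\le\frac{d\,\Delta^{8(h+1)}}{1-\sqrt\rho}.
\]
Since $1\le n_\Lambda\le\rho^\Lambda d$, we have $h\le1+q^{J-1}\log d/\log(1/\rho)$. This proves \eqref{tradeoff}.

Finally, take $J:=\lceil\log\log(d+2)/\log(1/q)\rceil$. Then $q^J\le1/\log(d+2)$, so $d^{C_1q^J}\le\exp(C_1)$, and the theorem follows.
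\end{proof}

\begin{remark}
\normalfont
Steps 1 and 2 do not involve the activation function. In particular, Step 1 shows that a fixed circuit with $\OO(d)$ continuous gates, each with a bounded number of real arguments, is dense in $C([a,b]^d)$ as its gates vary. By applying KST to each gate, one obtains a dense superposition scheme with $\OO(d)$ additions and $\OO(d)$ evaluations of continuous univariate functions. Kolmogorov's formula uses order $d^2$ of each, but it is exact, whereas our scheme is approximate.
\end{remark}

Since the depth is small, the skip connections can be removed at little cost.

\begin{theorem}\label{thm:standard}
There are absolute constants $C>0$ and $q\in(0,1)$ such that, for all $d,J\in\N$, the standard EUAF networks of width at most $Cd^{1+Cq^J}$ and depth at most $60J$, with at most $C(d^{1+Cq^J}+Jd)$ nonzero parameters, are dense in $C([a,b]^d)$. In particular, width $\OO(d)$, depth $\OO(\log\log(d+2))$ and $\OO(d\log\log(d+2))$ nonzero parameters suffice.
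\end{theorem}

\begin{proof}
For $d<n_*$, use Theorem~\ref{thm:SYZ}. Otherwise, place the stages of the network satisfying \eqref{tradeoff} in consecutive blocks of $12$ layers. An edge can skip a layer only if it starts at an input or at a storage neuron from Step 3. There are at most $d+3w\sum_ln_l+1=\OO(d)$ such nodes. Store each input in the first layer by \eqref{store}. All stored values lie in $[0,1]$, where $\sigma$ is the identity, so each can be carried through the later layers with one neuron and one nonzero weight per layer. This adds $\OO(d)$ to the width and $\OO(Jd)$ nonzero parameters. For the last assertion, choose $J$ as in the proof of Theorem~\ref{thm:main}.
\end{proof}

We next return to the convention of \cite[Theorem 3.1]{MMY24}, in which subnetworks may be evaluated repeatedly, their outputs may be rearranged freely, and the parameters of each subnetwork are counted once. The proof below merges several univariate functions into one by translation. This is a classical device from the theory of superpositions; compare \cite{L62,MP99}, and see \cite{I26} for recent density results with finitely many generating functions.

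\begin{theorem}\label{thm:shared}
Let $f\in C([a,b]^d)$ and $\epsilon>0$. There is a function $\phi$ with $|f-\phi|<\epsilon$ on $[a,b]^d$ that is obtained by $\OO(d)$ evaluations of three blocks: one univariate EUAF network of width $36$ and depth $5$, the linear map $(s,t)\mapsto s+t$, and one constant. The way in which the blocks are composed depends only on $d$. Together they have at most $5440$ nonzero parameters.
\end{theorem}

\begin{proof}
Take a network from Theorem~\ref{thm:main} with error less than $\epsilon/2$. Its evaluation is a fixed sequence of $\OO(d)$ steps. Each step either adds two earlier values or applies a continuous univariate function to an earlier value, namely multiplication by a weight, addition of a bias, or $\sigma$. Let $g_1,\dots,g_N$ be these univariate functions, and choose $M>0$ so that, for all $\bx\in[a,b]^d$, all inputs and intermediate values lie in $[-M/2,M/2]$.

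The intervals $3Mj+[-M,M]$ are disjoint, so there is a continuous $G:\R\to\R$ with $G(t+3Mj)=g_j(t)$ for $|t|\le M$ and $j\in[N]$. All the numbers $3Mj$ are obtained from the constant $3M$ by $N-1$ additions. Thus each univariate step can be replaced by one addition and one evaluation of $G$. Now replace $G$ by a network of width $36$ and depth $5$ from Theorem~\ref{thm:SYZ} that approximates it on $[0,3M(N+1)]$. As in Step 3 above, a sufficiently accurate approximation changes the output by less than $\epsilon/2$. The three blocks have at most $5437+2+1=5440$ nonzero parameters.
\end{proof}

So the number of parameters need not grow with $d$ when repeated evaluations are free. When every parameter is counted, linear growth is necessary. The following is the kernel argument used for the width bound in \cite{MMY24}, adjusted to allow skip connections.

\begin{theorem}\label{thm:lower}
Let $\sigma$ be any activation function, and let $\phi$ be a $\sigma$ network with $d$ inputs that has fewer than $d$ neurons or fewer than $d$ nonzero weights. Then $\big|\|\bx\|-\phi(\bx)\big|\ge1/2$ for some $\bx\in[-1,1]^d$.
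\end{theorem}

\begin{proof}
The edges from the inputs to a given neuron define a linear form on $\R^d$. Under either hypothesis, fewer than $d$ of these forms are nonzero, so they all vanish at some $\bu$ with $\|\bu\|=1$. By induction along the graph, every neuron is constant on the line through $\mathbf 0$ and $\bu$. Hence $\phi$ is affine on this line, and $\phi(\bu)+\phi(-\bu)-2\phi(\mathbf 0)=0$. The same combination of the values of $\|\bx\|$ equals $2$, so the error is at least $1/2$ at one of these three points.
\end{proof}

By Theorems~\ref{thm:main} and~\ref{thm:lower}, the least number of neurons and the least number of weights of an EUAF architecture with the super approximation property are both of order $d$. For standard networks, these quantities lie between $d$ and $\OO(d\log\log d)$, and we have not determined their exact order.

\end{document}
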